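\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\title{Conditional Modes of Gaussian Measures:\\
A Proof by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Chen, Hosseini, Owhadi and Stuart identifies the conditional
modes of a Gaussian measure on a Hilbert space, given a continuous nonlinear
observation, with the points of least Cameron--Martin norm that fit the
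observation. This article gives a short proof from first principles. Placing
a Gaussian weight on a small ball barely changes its mass, and allows the
centre to be moved one coordinate at a time at a cost found by completing a
square. The proof needs neither the Cameron--Martin theorem, nor Anderson's
inequality, nor the weak topology. It covers degenerate covariances, and it
gives a rate of convergence when there are finitely many observations.
\end{abstract}

\section{Introduction}

This article concerns the most likely values of a Gaussian random variable
that is known to satisfy a nonlinear equation. Let $\mX,\mY$ be real separable
Hilbert spaces, let $\mu=N(0,\mK)$ be a Gaussian measure on $\mX$ with
Cameron--Martin space $\mH(\mu)$, and let $T:\mX\to\mY$ be continuous. Chen,
Hosseini, Owhadi and Stuart \cite{CHOS} call a solution of $T(u)=y$ a
\emph{conditional mode} if, among all solutions, it carries asymptotically the
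largest small ball probability. Their theorem \cite[Thm.~7, Sec.~3.2]{CHOS}
says that these points are the solutions of
\begin{equation}\label{eq:opt}
  \operatorname*{minimize}_{u\in\mX}\ \|u\|_{\mH(\mu)}
  \quad\text{subject to}\quad T(u)=y .
\end{equation}
The difficulty is one of uniformity. The competing centres may move as the
radius shrinks, they range over a set that need not be compact or convex, and
they need not lie in $\mH(\mu)$.

Our contributions are as follows.
\begin{enumerate}
\item We derive, from a one-dimensional calculation, the bounds
\begin{equation*}
  \exp\Big(-\tfrac12\|u\|_{\mH(\mu)}^2-\tfrac r2\Big)
  \le\frac{\mu(B_r(u))}{\mu(B_r(0))}
  \le\exp\Big(-\tfrac12\langle u,(\mK+r)^{-1}u\rangle+\tfrac r2\Big)
\end{equation*}
for every centre $u\in\mX$ and radius $r>0$; see
Proposition~\ref{prop:balls}.

\item We obtain the theorem in full by taking the supremum of these bounds
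over $T^{-1}(y)$ and letting $r\to0$. Both implications follow from one limit
formula; see Theorem~\ref{thm:main}.

\item We show that, for finitely many observations, the ratio that defines a
conditional mode is $1-O(r)$, with an explicit constant; see
Proposition~\ref{prop:rate}.
\end{enumerate}

\subsection{Motivating Example}\label{ssec:example}

The Gaussian process solver of \cite{PDE} imposes a nonlinear PDE at finitely
many collocation points. There $T=F\circ\phi$, where the bounded linear map
$\phi:\mX\to\R^N$ lists the values and derivatives of $u$ at those points and
$F:\R^N\to\R^M$ encodes the equation. The solver is defined by
\eqref{eq:opt}, so the theorem gives its solutions a probabilistic meaning.

\subsection{Literature Review}

Two lines of earlier work bear on the proof.

\subsubsection{MAP Estimators and Conditional Modes}

Dashti, Law, Stuart and Voss \cite{DLSV} related the small ball modes of a
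posterior with Gaussian prior to a minimization problem. Their argument was
completed by Kretschmann \cite{Kr} and by Klebanov and Wacker \cite{KW}, who
also simplified it. It follows a sequence of optimal, or nearly optimal,
centres. Separate estimates then exclude an unbounded sequence, a weak limit
outside $\mH(\mu)$, and convergence that is weak but not strong.

The proof in \cite[App.~B]{CHOS} adapts this scheme to $T^{-1}(y)$ and quotes
five small ball lemmas from \cite{DLSV,Bog}. It also places weak limits in
$T^{-1}(y)$ on the ground that this set is closed. That step needs further
justification, because a level set such as the unit sphere need not be weakly
closed. The question does not arise below, where all limits are in norm.

Da Costa, Pf\"ortner and Cockayne \cite{DPC} show that conditional modes can
differ from the modes of the disintegrated measure, and call them restricted
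modes. We keep the definition and the name used in \cite{CHOS}.

\subsubsection{Gaussian Measures of Shifted Balls}

The shortest earlier route to the theorem that we know goes through the
inequalities
\begin{equation}\label{eq:known}
  \exp\Big(-\tfrac12\|u\|_{\mH(\mu)}^2\Big)
  \le\frac{\mu(B_r(u))}{\mu(B_r(0))}
  \le\exp\Big(-\inf_{h\in B_r(u)}\tfrac12\|h\|_{\mH(\mu)}^2\Big);
\end{equation}
see Kuelbs, Li and Linde \cite{KLL} and the account in \cite[Sec.~5]{vVvZ}.
Lambley \cite{Lam} used the upper bound to characterize MAP estimators in
Banach spaces, and that argument adapts readily to closed constraints. The
work then lies in proving \eqref{eq:known}. The proof of the upper bound in
\cite[Prop.~3.1]{Lam} finds the optimal $h$ by weak compactness and applies
the Cameron--Martin theorem. It then extends a variational inequality from
$\mH(\mu)$ to almost every point of a ball by a random series expansion, and
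ends with Anderson's inequality \cite{And}.

Our bounds are slightly weaker than \eqref{eq:known}, and can be deduced from
it. Their advantage is that the exponents are sums over coordinates, so that
they have a direct proof with none of the steps just listed. We have not seen
this reduction elsewhere, but its ingredients are classical. The
symmetrization in Lemma~\ref{lem:1d} is the usual way to get the lower bound
in \eqref{eq:known}, and the comparison of intervals there is the
one-dimensional case of Anderson's inequality. Quadratic changes of Gaussian
measure are used in \cite[Lem.~3.6]{DLSV} and \cite[Lem.~3.4]{KW}. Our weight
is the one in the Laplace transform of a squared distance, a standard tool for
Hilbert balls \cite{Roz}. Finally, Lemma~\ref{lem:min} is an instance of the
convergence of minima in $\Gamma$-convergence \cite{DM}. We prove each of
these facts where it is needed.

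\subsection{Notation and Preliminaries}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and
norm of $\mX$, and $B_r(u)$ for the closed ball of radius $r$ about $u$. Open
balls give the same results; see Remark~\ref{rem:open}.

The proof of Theorem~\ref{thm:main} uses only the description of $\mu$ in
coordinates. There is an orthonormal basis $(e_k)$ of $\mX$ with
$\mK e_k=\lambda_ke_k$, where $\lambda_k\ge0$ and $\sum_k\lambda_k<\infty$.
Put $u_k=\langle u,e_k\rangle$ and $P_nu=\sum_{k\le n}u_ke_k$, with $P_0=0$.
If $\xi\sim\mu$, then the $\xi_k\sim N(0,\lambda_k)$ are independent. The basis
may be finite.

With the conventions $0/0=0$, $a/0=\infty$ for $a>0$, and $e^{-\infty}=0$,
define
\begin{equation*}
  I_r(u):=\frac12\sum_k\frac{u_k^2}{\lambda_k+r},\qquad r\ge0 .
\end{equation*}
Then $\mH(\mu)=\mK^{1/2}\mX=\{I_0<\infty\}$ and
$I_0=\frac12\|\cdot\|_{\mH(\mu)}^2$, the norm being infinite off $\mH(\mu)$.
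For $r>0$ the function $I_r(u)=\frac12\langle u,(\mK+r)^{-1}u\rangle$ is
continuous on $\mX$. By monotone convergence, $I_r\uparrow I_0$ pointwise as
$r\downarrow0$.

\subsection{Outline}

Section~\ref{sec:modes} contains the theorem and its entire proof.
Section~\ref{sec:finite} treats finitely many observations; for completeness
it also proves the representer theorem of \cite{CHOS}.
Section~\ref{sec:concl} concludes.

\section{Modes of Conditional Measures}\label{sec:modes}

We begin with the definition from \cite[Def.~3]{CHOS} and the statement to be
proved.

\begin{definition}\label{def:mode}
Let $y\in\supp T_\sharp\mu$. A \emph{conditional mode} of
$\mu(\dd u\mid T(u)=y)$ is a point $u\in T^{-1}(y)$ for which
\begin{equation*}
  Q_r(u):=\frac{\mu(B_r(u))}{\sup_{v\in T^{-1}(y)}\mu(B_r(v))}
  \longrightarrow1\qquad\text{as }r\downarrow0 .
\end{equation*}
\end{definition}

\begin{theorem}\label{thm:main}
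Let $\mu=N(0,\mK)$, let $T:\mX\to\mY$ be continuous, and let
$y\in T(\mH(\mu))$. Then $y\in\supp T_\sharp\mu$, the infimum
$m_0:=\inf_{T^{-1}(y)}I_0$ is finite and attained, and
\begin{equation}\label{eq:limit}
  \lim_{r\downarrow0}Q_r(u)=\exp\big(m_0-I_0(u)\big)
  \qquad\text{for every }u\in T^{-1}(y).
\end{equation}
In particular, $u$ is a conditional mode if and only if it solves
\eqref{eq:opt}.
\end{theorem}

The last sentence is \cite[Thm.~7]{CHOS}, where $y\in\supp T_\sharp\mu$ is an
additional hypothesis.

\subsection{Small Ball Probabilities}

We first compute the cost of moving a weighted interval on the line.

\begin{lemma}\label{lem:1d}
Let $r>0$, $s\ge0$, $\lambda\ge0$ and $Z\sim N(0,\lambda)$. Put
$g(a):=\EE\big[\mathbf 1_{\{|Z-a|\le s\}}\,e^{-(Z-a)^2/(2r)}\big]$. Then
\begin{equation*}
  e^{-\frac{a^2}{2\lambda}}\,g(0)\le g(a)\le
  e^{-\frac{a^2}{2(\lambda+r)}}\,g(0)\qquad\text{for all }a\in\R .
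\end{equation*}
\end{lemma}

\begin{proof}
If $\lambda=0$, then $g(a)=\mathbf 1_{\{|a|\le s\}}e^{-a^2/(2r)}$ and the claim
is clear. Otherwise put $c=1/r+1/\lambda$ and $b=ar/(\lambda+r)$. Expanding
and then completing the square gives
\begin{equation*}
  \frac{t^2}{r}+\frac{(t+a)^2}{\lambda}
  =\frac{a^2}{\lambda}+ct^2+\frac{2at}{\lambda}
  =\frac{a^2}{\lambda+r}+c(t+b)^2 .
\end{equation*}
Substitute $Z=t+a$. The two forms give, after averaging the first over
$\pm t$,
\begin{equation*}
  \sqrt{2\pi\lambda}\;g(a)
  =e^{-\frac{a^2}{2\lambda}}\int_{-s}^{s}e^{-ct^2/2}\cosh(at/\lambda)\,\dd t
  =e^{-\frac{a^2}{2(\lambda+r)}}\int_{b-s}^{b+s}e^{-ct^2/2}\,\dd t .
\end{equation*}
At $a=0$ both integrals equal $\sqrt{2\pi\lambda}\,g(0)$. The first is
smallest there, since $\cosh\ge1$. The second is largest there, since it is
even in $b$ and has derivative $e^{-c(b+s)^2/2}-e^{-c(b-s)^2/2}\le0$ for
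$b\ge0$.
\end{proof}

Applying the lemma to each coordinate in turn gives the main estimate.

\begin{proposition}\label{prop:balls}
For all $r>0$ and $u\in\mX$ we have $\mu(B_r(0))>0$ and
\begin{equation}\label{eq:balls}
  e^{-I_0(u)-r/2}\le\frac{\mu(B_r(u))}{\mu(B_r(0))}\le e^{-I_r(u)+r/2}.
\end{equation}
\end{proposition}

\begin{proof}
If $\mK=0$, then $\mu=\delta_0$ and $I_r(u)=\|u\|^2/(2r)$, and the claim is
immediate. So suppose that some $\lambda_k>0$. Then spheres are $\mu$-null:
given the other coordinates of $\xi\sim\mu$, at most two values of $\xi_k$ put
$\xi$ on a given sphere. Define the weighted mass
\begin{equation*}
  W(u):=\EE\big[\mathbf 1_{\{\|\xi-u\|\le r\}}\,e^{-\|\xi-u\|^2/(2r)}\big].
\end{equation*}
Since spheres are null, $W$ is continuous by dominated convergence. On the
ball the weight lies between $e^{-r/2}$ and $1$, so
\begin{equation}\label{eq:weight}
  e^{-r/2}\mu(B_r(u))\le W(u)\le\mu(B_r(u)).
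\end{equation}

The centres $P_nu$ and $P_{n-1}u$ differ only in their $n$th coordinates,
which are $u_n$ and $0$. Condition on $(\xi_j)_{j\ne n}$ and let
$R=\sum_{j\ne n}(\xi_j-(P_nu)_j)^2$. If $R>r^2$, the integrands of $W(P_nu)$
and $W(P_{n-1}u)$ both vanish. Otherwise their conditional expectations are
$e^{-R/(2r)}g(u_n)$ and $e^{-R/(2r)}g(0)$, where $g$ is the function of
Lemma~\ref{lem:1d} with $\lambda=\lambda_n$ and $s=\sqrt{r^2-R}$. Hence
\begin{equation*}
  e^{-\frac{u_n^2}{2\lambda_n}}\,W(P_{n-1}u)\le W(P_nu)\le
  e^{-\frac{u_n^2}{2(\lambda_n+r)}}\,W(P_{n-1}u).
\end{equation*}
Iterating from $P_0u=0$ and using $P_nu\to u$, we obtain
\begin{equation}\label{eq:W}
  e^{-I_0(u)}\,W(0)\le W(u)\le e^{-I_r(u)}\,W(0).
\end{equation}
If $W(0)$ were zero, every ball of radius $r$ would be null by
\eqref{eq:weight} and \eqref{eq:W}. This is impossible, as countably many of
them cover $\mX$. So $\mu(B_r(0))\ge W(0)>0$, and \eqref{eq:weight} turns
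\eqref{eq:W} into \eqref{eq:balls}.
\end{proof}

\begin{remark}\label{rem:open}
The proposition, and with it everything below, also holds for open balls. If
$\mK\ne0$ they have the same mass as closed balls, and if $\mK=0$ the direct
check applies to them too.
\end{remark}

\subsection{Convergence of Regularized Minima}

The next lemma shows that the two sides of \eqref{eq:balls} still have the
same limit after they are maximized over a closed set.

\begin{lemma}\label{lem:min}
Let $C\subseteq\mX$ be closed and non-empty, and put $m_r:=\inf_CI_r$ for
$r\ge0$. Then $m_r\uparrow m_0$ as $r\downarrow0$, and the infimum $m_0$ is
attained.
\end{lemma}

\begin{proof}
As $r\downarrow0$, the numbers $m_r$ increase to some $m\le m_0$. It suffices
to find $u\in C$ with $I_0(u)\le m$, and we may assume $m<\infty$. Choose
$u^n\in C$ with $I_{1/n}(u^n)\le m+1/n$. Put
$\varepsilon_d=\sum_{k>d}\lambda_k$, so that $\varepsilon_d\to0$. Since
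$\lambda_k\le\varepsilon_d$ for $k>d$,
\begin{equation*}
  \|u^n-P_du^n\|^2\le2(\varepsilon_d+1/n)\,I_{1/n}(u^n)
  \le2(\varepsilon_d+1/n)(m+1),\qquad d\ge0 .
\end{equation*}
The case $d=0$ shows that $(u^n)$ is bounded, so we may pass to a diagonal
subsequence along which every coordinate converges. Along it,
$\limsup_{n,n'\to\infty}\|u^n-u^{n'}\|^2\le8\varepsilon_d(m+1)$ for every $d$.
The subsequence is therefore Cauchy, and its limit $u$ lies in $C$.

Fix $r>0$. Since $I_r$ is continuous and $I_r\le I_{1/n}$ for large $n$, we
have $I_r(u)\le m$. Letting $r\downarrow0$ gives $I_0(u)\le m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The set $C=T^{-1}(y)$ is closed and contains some $h\in\mH(\mu)$. So $m_0$ is
finite, and it is attained by Lemma~\ref{lem:min}. The preimage of any
neighbourhood of $y$ contains a ball about $h$, which has positive mass by
\eqref{eq:balls}. Thus $y\in\supp T_\sharp\mu$.

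Taking suprema over $C$ in \eqref{eq:balls} gives
\begin{equation}\label{eq:sup}
  e^{-m_0-r/2}\le\frac{\sup_{v\in C}\mu(B_r(v))}{\mu(B_r(0))}\le e^{-m_r+r/2}.
\end{equation}
As $r\downarrow0$, this ratio tends to $e^{-m_0}>0$ by Lemma~\ref{lem:min}.
The ratio in \eqref{eq:balls} tends to $e^{-I_0(u)}$, because
$I_r(u)\uparrow I_0(u)$. Dividing gives \eqref{eq:limit}. The limit there
equals $1$ exactly when $I_0(u)=m_0$, that is, when $u$ solves \eqref{eq:opt}.
\end{proof}

\section{Finitely Many Observations}\label{sec:finite}

We return to $T=F\circ\phi$ from Section~\ref{ssec:example}, with $F$
continuous. As in \cite[Sec.~2.2]{CHOS}, assume that the matrix
$\Theta:=\phi\mK\phi^*$ is invertible, where $\phi^*$ is the adjoint of $\phi$.
Define $L:=\mK\phi^*\Theta^{-1}:\R^N\to\mX$, so that $\phi(Lz)=z$.

\subsection{A Rate of Convergence for Conditional Modes}

In this setting the Cauchy--Schwarz inequality gives a quantitative form of
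Lemma~\ref{lem:min}.

\begin{proposition}\label{prop:rate}
Let $y\in F(\R^N)$ and let $\kappa$ be the largest eigenvalue of
$\Theta^{-1/2}\phi\phi^*\Theta^{-1/2}$. Every conditional mode $u^y$ satisfies
\begin{equation*}
  e^{-(1+\kappa m_0)r}\le Q_r(u^y)\le1\qquad\text{for all }r>0 .
\end{equation*}
\end{proposition}

\begin{proof}
The set $C=T^{-1}(y)$ is non-empty because $\phi$ is onto. Take $u\in C$ and
put $z=\phi(u)$, $\psi=\phi^*\Theta^{-1}z$ and $q=z^T\Theta^{-1}z$. Then
$\langle\psi,u\rangle=\langle\psi,\mK\psi\rangle=q$ and $\|\psi\|^2\le\kappa q$.
The point $Lz=\mK\psi$ lies in $C$ and has $I_0(Lz)=q/2$. Hence
Theorem~\ref{thm:main} applies and $m_0\le q/2$. By Cauchy--Schwarz,
\begin{equation*}
  q^2=\langle\psi,u\rangle^2\le2I_r(u)\,\langle\psi,(\mK+r)\psi\rangle
  \le2I_r(u)\,(1+\kappa r)\,q .
\end{equation*}
Thus $m_0\le(1+\kappa r)I_r(u)$ for all $u\in C$, and so
$m_0-m_r\le\kappa rm_r\le\kappa rm_0$. Since $I_0(u^y)=m_0$, the bounds
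\eqref{eq:balls} and \eqref{eq:sup} give $Q_r(u^y)\ge e^{-(m_0-m_r)-r}$, which
proves the lower bound. The upper bound holds because $u^y\in C$.
\end{proof}

\subsection{Representation of Conditional and Posterior Measures}

The representer theorem \cite[Thms.~3 and~4]{CHOS} is independent of the
results above. We prove it by Matheron's rule, a classical splitting reviewed
in \cite{Wil}, and claim no novelty for the argument.

Let $\eta=N(0,\Theta)$ and $\mu^\phi=N(0,\mK-L\Theta L^*)$. For $\beta>0$ put
$\ell(z)=\exp(-|F(z)-y|^2/(2\beta^2))$, and let $\mu^y_\beta$ and $\eta^y_\beta$
be the probability measures proportional to $(\ell\circ\phi)\,\mu$ and
$\ell\,\eta$. Let $\mu^y_0$ and $\eta^y_0$ be the regular conditional
distributions of $\mu$ given $T=y$ and of $\eta$ given $F=y$. These are
determined for almost every $y$ under $T_\sharp\mu=F_\sharp\eta$.

\begin{proposition}
The identity $\mu^y_\beta=\mu^\phi*L_\sharp\eta^y_\beta$ holds for every $y$ if
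$\beta>0$, and for $T_\sharp\mu$-almost every $y$ if $\beta=0$. Also
$\mu=\mu^\phi*L_\sharp\eta$.
\end{proposition}

\begin{proof}
Let $\xi\sim\mu$. The variables $\phi(\xi)\sim\eta$ and
$\xi-L\phi(\xi)\sim\mu^\phi$ are jointly Gaussian with cross-covariance
$\mK\phi^*-L\Theta=0$, so they are independent. For Borel $A\subseteq\mX$ and
bounded Borel $\rho:\R^N\to\R$ it follows that
\begin{equation*}
  \int_A\rho(\phi(u))\,\mu(\dd u)=\int\mu^\phi(A-Lz)\,\rho(z)\,\eta(\dd z).
\end{equation*}
The choice $\rho=1$ gives the claim for $\mu$. The choice $\rho=\ell$ gives the
claim for $\beta>0$ after normalization. The choice $\rho=\mathbf 1_E\circ F$,
with $E\subseteq\R^M$ Borel, gives
\begin{equation*}
  \mu\big(A\cap T^{-1}(E)\big)
  =\int_E(\mu^\phi*L_\sharp\eta^y_0)(A)\,T_\sharp\mu(\dd y),
\end{equation*}
which is the identity that defines $\mu^y_0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

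The characterization of conditional modes rests on two elementary facts. Up to
a factor $e^{\pm r/2}$, the relative mass of a ball of radius $r$ lies between
$e^{-I_0}$ and $e^{-I_r}$, evaluated at its centre. And the infimum of $I_r$
over a closed set converges to that of $I_0$. The map $T$ enters
\eqref{eq:limit} only through the closedness of $T^{-1}(y)$, so the same
formula holds for every closed constraint set that meets $\mH(\mu)$. The
argument does use the Hilbert structure assumed in \cite{CHOS}, which makes
the weight factor over independent coordinates. For general Banach norms,
\eqref{eq:known} remains the appropriate tool.

\end{document}
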